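# Stopping the Subgradient Method: From Polynomial Time to Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the subgradient method can be stopped with a guarantee that the iterate is near an approximately Clarke stationary point. The objective is a program built from arithmetic, absolute values, and a library of computable real-analytic functions closed under differentiation. We prove that a stopping rule exists if and only if one can decide whether a constant defined implicitly over the library is zero. Given such a zero test, one rule, with no time bound, serves all algorithms and accuracies. Without it, there is no rule even for the noiseless method, constant accuracy, and almost every starting point. Thus, for programs with ReLU and exp, the method can be stopped if and only if the theory of the real exponential field is decidable. For some libraries it cannot be stopped at all.

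We then turn to efficiency. If the arguments of all absolute values are computed by affine maps and absolute values, and the data are rational, we give a polynomial-time rule. It needs neither the NP-hard oracle of Tian and So nor a regularity condition. The same guarantee for quartic arguments would imply $\mathsf P=\exists\mathbb R$. For arbitrary smooth programs, a numerical variant succeeds after almost every shift of the kinks.

**Keywords:** Subgradient Method; Termination Criterion; Clarke Subdifferential; Piecewise Smooth Functions; Decidability

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. A point $y$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial f(y))\le\varepsilon$. A point $x$ is *$(\varepsilon,\delta)$-near-approximately stationary* (NAS) if it is within distance $\delta$ of such a point. A *run* of the subgradient method is a sequence

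$$x_{k+1}=x_k-\alpha_k(g_k+\xi_k),\qquad g_k\in\partial f(x_k),$$

with steps $\alpha_k>0$ and noise $\xi_k$. On tame functions and under standard assumptions, bounded runs accumulate at stationary points [5]. They therefore reach NAS points in finite time, but the convergence theory does not say when.

**Motivation.** Tian and So [27] asked how the method can be stopped with confidence. For piecewise affine (PA) functions in a difference-of-convex form, they reduced the task in polynomial time to an oracle that tests $\varepsilon$-stationarity. They also proved that this oracle solves an NP-hard problem, and they left robust testing for more general piecewise smooth functions as an open direction. Two questions remain.

> *For which piecewise smooth objectives can the subgradient method be stopped at all? When can this be done efficiently and without an oracle?*

### 1.1 Our Results

The answers depend on the functions that define the kinks of the objective.

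| Kinks | Stopping | Reference |
|---|---|---|
| affine, rational data | polynomial time, no oracle | Theorems 5.1, 5.4 |
| polynomial (in a polynomial program) | possible, but prompt stopping is $\exists\mathbb R$-hard | Corollary 4.3, Proposition 5.3 |
| with exp, logistic or tanh | possible iff $\mathrm{Th}(\mathbb R_{\exp})$ is decidable | Corollary 4.3 |
| computable analytic | impossible for some library | Corollary 4.3 |
| smooth, generically shifted | numerical linear algebra suffices | Theorem 5.1, Proposition 5.2 |

#### 1.1.1 Characterization and Negative Results

**Theorem (Informal; cf. Theorem 4.2).** *Fix a library of computable analytic functions closed under differentiation. The following are equivalent.*

- *Convergent noiseless runs can be stopped at a $(\frac12,\frac12)$-NAS point, for almost every starting point.*
- *For all rational $\varepsilon\ge0$ and $\delta>0$, every sequence that accumulates at an $\varepsilon$-stationary point can be stopped at an $(\varepsilon,\delta)$-NAS point.*
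- *One can decide whether an expression over the library vanishes at a given nonsingular root of a square system of such expressions.*

For the library $\{\exp\}$, the last condition is equivalent to a positive answer to Tarski's problem on the decidability of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. To our knowledge, that problem is open. So a local task with constant tolerances is as hard as deciding every first-order statement about the real exponential.

#### 1.1.2 Positive Results

Any computable rule can be slowed down until each iteration is cheap, so a bound on the cost per iteration says little. We also ask that the rule be *prompt*: it must stop as soon as the run lingers near a point.

**Theorem (Informal; cf. Theorem 5.1).** *For programs with affine kinks and rational data, there is a polynomial-time test that accepts only $(\varepsilon,\delta)$-NAS iterates. It accepts once a noiseless run has stayed in a ball of radius $\rho$ for total step size $4\rho/\varepsilon$, provided $\rho$ is below an explicit local threshold. Under standard assumptions on steps and noise, it stops every bounded run.*

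This covers PA functions given by ReLU circuits of any depth, and the training loss of two-layer ReLU networks. For PA functions we also give a polynomial-time test that sees only one point and succeeds near every local minimizer (Theorem 5.4).

### 1.2 Our Techniques

A run that lingers produces subgradients with a small average. These subgradients belong to different smooth pieces, and they prove stationarity only if the pieces meet at a common point. The run thus performs the combinatorial search that makes testing NP-hard. What remains is to verify that the pieces meet.

For affine kinks, this is a linear feasibility problem. For analytic kinks, we express it by finitely many equations, using a chain rule along polynomial arcs. For the converse, we construct a trap that holds the method forever if a given constant is zero. If the constant is nonzero, however small, no nearby point is even $\frac12$-stationary.

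### 1.3 Related Work and Organization

**Testing.** The closest work is [27], whose rounding idea we use in Theorem 5.4. Ye [30] studies the parameterized complexity of exact tests. Efficient exact tests under regularity conditions appear in [9, 31]. Certificates by averaged subgradients go back to Goldstein [8]. Procedures that find either descent or a small subgradient appear in [14] and, with cutting planes, in [6]. Theorem 3.2 extends the idea of differentiating a program along chosen directions [15, 21].

**Traps.** The shape of our trap is adapted from the channel construction of Kornowski and Shamir [16]. Attraction to nonminimizing Clarke stationary points was shown by J. Li [18] and by S. Li and Hu [19]. Our use of it is to encode an exact equality.

**Decidability.** Zero tests are studied by Richardson [22] and by Macintyre and Wilkie [20]. Lemma 4.4 is the analytic case of an argument of Wilkie [28]. Exact global problems about networks were connected to Tarski's problem in [12, 13]. In contrast, numerical relaxations of bounded sentences are decidable [7]. Our results show that the two tolerances of NAS do not give such a relaxation.

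**Organization.** Section 2 fixes terminology and Section 3 proves the chain rule. Section 4 contains the characterization, Section 5 the efficient tests, and Section 6 applications.

## 2 Preliminaries

Norms are Euclidean norms or the induced operator norms. We write $\mathbb B_\rho(x)$ for a closed ball and $\mathbb B$ for $\mathbb B_1(0)$. A problem is *semidecidable* if some algorithm halts exactly on its yes-instances.

### 2.1 Programs and Sign Patterns

**Definition 2.1 (Program; cf. [9]).** A *program* is a tuple $(Z_1,\dots,Z_m,\Phi)$ of $C^\infty$ functions. It computes *switching variables* $z_i$ and an objective $f$ by

$$z_i(x)=Z_i\big(x,|z_1(x)|,\dots,|z_{i-1}(x)|\big),\qquad f(x)=\Phi\big(x,|z_1(x)|,\dots,|z_m(x)|\big).$$

It has *affine kinks* if all $Z_i$ are affine. It is *affine* if $\Phi$ is affine as well.

Max, min and ReLU are expressible by absolute values. In particular, both representations of PA functions in [27] convert to affine programs of polynomial size.

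A *pattern* is a vector $s\in\{-1,0,1\}^m$. Write $s\preceq s'$ if $s_i\in\{0,s_i'\}$ for all $i$. The *meet* of several patterns keeps the entries on which they all agree and is zero elsewhere.

Replacing each $|z_i|$ by $s_iz_i$ in the program gives smooth functions $z_i^s$ and $f^s$. Note that $z_i^s$ depends only on $s_1,\dots,s_{i-1}$. Induction on $i$ shows that

$$K_s:=\{x:\operatorname{sgn}z(x)\preceq s\}=\{x:|z_i^s(x)|=s_iz_i^s(x)\text{ for all }i\},\tag{2.1}$$

and that $z=z^s$ and $f=f^s$ on $K_s$. For affine kinks, $K_s$ is a polyhedron whose description is computable in polynomial time. Put

$$E(x):=\{\sigma\in\{-1,1\}^m:\ x\in\operatorname{cl}\operatorname{int}K_\sigma\}.$$

**Fact 2.2 (cf. [24, Proposition 4.3.1]).** *For every $x$, the set $E(x)$ is nonempty and $\partial f(x)=\operatorname{conv}\{\nabla f^\sigma(x):\sigma\in E(x)\}$.*

Indeed, the finitely many closed sets $K_\sigma$ cover $\mathbb R^d$, and hence so do the sets $\operatorname{cl}\operatorname{int}K_\sigma$. Those with $\sigma\in E(x)$ cover a neighborhood of $x$. Moreover, $\nabla f=\nabla f^\sigma$ on $\operatorname{int}K_\sigma$ and almost everywhere on $K_\sigma$. The formula now follows from [4, Theorem 2.5.1].

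### 2.2 Libraries and Zero Tests

**Definition 2.3 (Library).** Let $\mathcal L$ be a finite or countable family of uniformly computable real-analytic functions $\mathbb R\to\mathbb R$. A *term* is an expression built from variables, rational constants, $+$, $\times$ and members of $\mathcal L$. We call $\mathcal L$ a *library* if an algorithm expresses the derivative of each member as a term. An *$\mathcal L$-program* is a program whose $Z_i$ and $\Phi$ are terms.

Terms are analytic and computable. They are effectively closed under substitution and partial differentiation.

**Definition 2.4 (Zero test).** A *contraction* is a tuple of terms $T:\mathbb R^n\to\mathbb R^n$ with $\|T(0)\|<\frac1{10}$ and $\|DT\|<\frac1{10}$ on $[-1,1]^n$. It has a unique fixed point $a_T$ in this cube, and $\|a_T\|\le\frac19$. A *zero test* is an algorithm that, given a contraction $T$ and a term $q$, decides whether $q(a_T)=0$.

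Being a contraction is semidecidable by numerical evaluation. So is $q(a_T)\ne0$. The difficulty lies only in confirming equality.

### 2.3 Facts from Real Geometry and Logic

**Fact 2.5 (Curve selection; [1, 3]).** *Let $O\subseteq\mathbb R^d$ be defined by finitely many strict inequalities between real-analytic functions, and let $y\in\operatorname{cl}O$. There is an analytic $\gamma:(-1,1)\to\mathbb R^d$ with $\gamma(0)=y$ and $\gamma((0,1))\subseteq O$.*

**Fact 2.6 ([20]; see also [29]).** *The theory $\mathrm{Th}(\mathbb R_{\exp})$ is axiomatized by a recursive set of sentences together with its existential sentences. Hence it is decidable if the truth of existential sentences is semidecidable. Moreover, Schanuel's conjecture implies that it is decidable.*

**Fact 2.7 ([23]).** *Deciding whether rational polynomials of degree at most two have a common zero in the unit ball is complete for $\exists\mathbb R$, the class defined by the existential theory of the reals. This class contains $\mathsf{NP}$.*

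## 3 An Exact Chain Rule

The definition of $E(x)$ involves a closure and an interior, and so alternating quantifiers. We replace it by a condition on finitely many Taylor coefficients.

**Definition 3.1 (Arc certificate).** An *arc certificate* for a pattern $s$ at $y$ consists of a polynomial map $\gamma:\mathbb R\to\mathbb R^d$ with $\gamma(0)=y$ and an integer $N\ge1$ such that, for each $i$:

- if $s_i\ne0$, then $s_iz_i^s(\gamma(\tau))=c_i\tau^{\nu_i}+O(\tau^{\nu_i+1})$ with $c_i>0$ and $0\le\nu_i<N$;
- if $s_i=0$, then $z_i^s(\gamma(\tau))=O(\tau^N)$ and $\nabla z_i^s(y)=0$.

The second clause spares us from proving that a switching function vanishes identically.

**Theorem 3.2 (Chain rule along arcs).** *For every program with analytic $Z_i$ and every point $y$,*

$$\partial f(y)=\operatorname{conv}\{\nabla f^s(y): s\text{ has an arc certificate at }y\}.$$

**Example 3.3.** Let $f(x)=\max\{0,\min\{x_2-x_1^2,\,2x_1^2-x_2\}\}$. Then $\partial f(0)=\{0\}\times[-1,1]$, although the gradient vanishes near the origin on every ray. The endpoints are obtained from the arcs $(\tau,\frac54\tau^2)$ and $(\tau,\frac74\tau^2)$.

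*Proof of Theorem 3.2.* ($\supseteq$) Let $(\gamma,N)$ certify $s$. We claim that, as $\tau\downarrow0$,

$$z_i(\gamma(\tau))=z_i^s(\gamma(\tau))+O(\tau^N),\qquad |z_i(\gamma(\tau))|=s_iz_i^s(\gamma(\tau))+O(\tau^N).$$

The first relation for $i$ follows from the second for smaller indices, because $Z_i$ is locally Lipschitz. The second follows from the first under either clause of Definition 3.1. This proves the claim.

Since $\nu_i<N$, we get $\operatorname{sgn}z_i(\gamma(\tau))=s_i$ for small $\tau>0$ whenever $s_i\ne0$. Some $\sigma$ lies in $E(\gamma(\tau))$ along a sequence $\tau\downarrow0$. Then $\sigma\in E(y)$ and $s\preceq\sigma$.

By induction on $i$, the functions $z_i^\sigma$ and $z_i^s$ have the same value and gradient at $y$, and so do $\sigma_iz_i^\sigma$ and $s_iz_i^s$. When $s_i=0$, the latter holds because the value and gradient are zero. Hence $\nabla f^s(y)=\nabla f^\sigma(y)\in\partial f(y)$.

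($\subseteq$) Let $\sigma\in E(y)$. Put $s_i=0$ if $z_i^\sigma\equiv0$, and $s_i=\sigma_i$ otherwise. Then $z^s\equiv z^\sigma$ and $f^s\equiv f^\sigma$. Let

$$O=\{x:s_iz_i^s(x)>0\text{ whenever }s_i\ne0\}.$$

A nonzero analytic function has a nowhere dense zero set. So $O$ is dense in $\operatorname{int}K_\sigma$, and $y\in\operatorname{cl}O$.

Take the curve of Fact 2.5. Along it, each $s_iz_i^s$ with $s_i\ne0$ has a finite order $\nu_i$ and a positive leading coefficient. Choose $N$ larger than all $\nu_i$, and replace the curve by its Taylor polynomial of degree $N-1$. This is an arc certificate for $s$. Fact 2.2 completes the proof. ∎

## 4 Existence of Stopping Rules

### 4.1 Setup and Main Theorem

**Definition 4.1 (Stopping rule).** A *stopping rule* is a Turing machine whose input is an $\mathcal L$-program and rationals $\varepsilon\ge0$, $\delta>0$. It may request any iterate to any accuracy, and receives a rational vector with strictly smaller error. It may stop and output an index $k$. It is *sound* on a sequence if it only outputs indices of $(\varepsilon,\delta)$-NAS iterates. All guarantees must hold for every valid choice of answers.

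A step schedule is *admissible* if it is computable, $\alpha_0\le\frac1{100}$, $\alpha_k\to0$, and

$$(1-\alpha_k)\alpha_k\le\alpha_{k+1}\le\alpha_k.$$

These conditions force $\sum_k\alpha_k=\infty$. They hold for $\alpha_k=(k+k_0)^{-p}$ with rational $p\in(0,1]$ and large $k_0$.

**Theorem 4.2 (Characterization).** *For every library $\mathcal L$, the following are equivalent.*

**(a)** *For some admissible schedule and $\varepsilon=\delta=\frac12$, there is a rule with the following property. For each $\mathcal L$-program with a Lipschitz and coercive objective, it is sound on all noiseless runs, and it stops on all convergent ones that start outside a null set. This rule may also request approximations of $g_k$ and the exact patterns $\operatorname{sgn}z(x_k)$.*

**(b)** *There is a rule that, for all $\mathcal L$-programs and all $\varepsilon,\delta$, is sound on every sequence and stops on every sequence with an $\varepsilon$-stationary accumulation point.*

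**(c)** *It is semidecidable whether a rational point is $(\varepsilon,\delta)$-NAS for an $\mathcal L$-program.*

**(d)** *It is semidecidable whether a term has a real zero.*

**(e)** *$\mathcal L$ has a zero test.*

### 4.2 Discussion

**Corollary 4.3.**

1. *Statements (a)–(e) hold for the empty library, that is, for polynomial programs.*
2. *Let $\mathcal L$ be a finite library of functions definable without parameters in $\mathbb R_{\exp}$. Suppose it contains $\exp$, $\tanh$ or the logistic function. Then (a)–(e) hold if and only if $\mathrm{Th}(\mathbb R_{\exp})$ is decidable. In particular, they follow from Schanuel's conjecture.*
3. *There is a library, consisting of one function and its derivatives, for which (a)–(e) fail.*

*Proof.* Part 1 follows from Tarski's decision procedure [26].

In part 2, decidability clearly gives (d). Conversely, slack variables, products and sums of squares turn any existential sentence into a single equation. A relation $w=e^x$ can be written as $(w+1)\tanh(x/2)=w-1$, or as $(w+1)\,\mathrm{logistic}(x)=w$. So (d) and Fact 2.6 give decidability.

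For part 3, let $H$ be the set of pairs $(n,l)$ such that Turing machine $n$ halts after exactly $l$ steps. Put

$$\varphi(x)=\sum_{(n,l)\in H}2^{-n-l}\int_0^1\cos\big(\pi\omega(x-n)\big)\,d\omega.$$

The $j$-th derivative of each integral is bounded by $\pi^j$. So $\varphi$ is analytic, and its derivatives are uniformly computable. Since $\varphi(n)=0$ exactly when machine $n$ never halts, (e) fails. ∎

### 4.3 Proof of Theorem 4.2

We prove (e) ⇒ (d) ⇒ (c) ⇒ (b) ⇒ (a) ⇒ (e).

#### 4.3.1 Sufficiency of a Zero Test

**Lemma 4.4 (cf. [28]).** *If a term $q$ in $n$ variables has a real zero, then it has a zero $b$ at which some tuple of terms $F:\mathbb R^n\to\mathbb R^n$ satisfies $F(b)=0$ and $\det DF(b)\ne0$.*

*Proof.* Choose a zero $b$ of $q$ and terms $F_1,\dots,F_k$ that vanish at $b$ with independent gradients. Make $k$ maximal over all such choices, and suppose $k<n$.

Reorder the variables so that $\Delta=\det(\partial F_i/\partial y_l)_{i,l\le k}$ is nonzero at $b$. Near $b$, the set $M=\{F_1=\dots=F_k=0\}$ is an analytic manifold with coordinates $y_{k+1},\dots,y_n$. By Cramer's rule, the operators $X_j=\Delta\,\partial/\partial y_j$ on $M$, for $j>k$, are restrictions of vector fields whose coefficients are terms.

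If a term $h$ vanishes at $b$, maximality puts $\nabla h(b)$ in the span of the $\nabla F_i(b)$. So the term $X_jh$ also vanishes at $b$. Iterating, all derivatives of $q|_M$ vanish at $b$. By analyticity, $q=0$ on $M$ near $b$.

Now choose a nearby $b'\in M$ whose last coordinate is rational. Then $q(b')=0$, and $F_1,\dots,F_k,\,y_n-b_n'$ vanish at $b'$ with independent gradients. This contradicts maximality. ∎

**(e) ⇒ (d).** Enumerate contractions $T$, rational vectors $c$ and rationals $r>0$. Halt if the zero test finds $q(c+ra_T)=0$. It remains to see that the search succeeds when $q$ has a zero.

Take $b$ and $F$ from Lemma 4.4. Choose a rational matrix $A$ and a rational $r>0$ such that $\|I-A\,DF\|<\frac1{10}$ on $b+[-2r,2r]^n$. Then choose a rational $c\in b+[-r,r]^n$ with $\|AF(c)\|<r/10$. The map $T(y)=y-AF(c+ry)/r$ is a contraction, and $c+ra_T=b$.

**(d) ⇒ (c).** By Theorem 3.2 and Carathéodory's theorem, $x$ is $(\varepsilon,\delta)$-NAS exactly when there are a point $y$, patterns $s^0,\dots,s^d$ with arc certificates at $y$, and convex weights $\lambda_l$ such that

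$$\|y-x\|^2\le\delta^2,\qquad\Big\|\sum_l\lambda_l\nabla f^{s^l}(y)\Big\|^2\le\varepsilon^2.$$

Fix the discrete data: the patterns, the degrees of the arcs, and the integers $N$ and $\nu_i$. Each Taylor coefficient in Definition 3.1 is a term in the coefficients of the arc. So we have finitely many equations and inequalities between terms.

Replace $h\ge0$ by $h=w^2$ and $h>0$ by $hw^2=1$, with new variables $w$, and sum the squares of all equations. Run (d) on the resulting terms, interleaving over all discrete data.

**(c) ⇒ (b).** Search for a rational $(\varepsilon,\delta/2)$-NAS point $p$ and an index $k$ with $\|x_k-p\|<\delta/2$, and output $k$. This is sound. If $x^*$ is an $\varepsilon$-stationary accumulation point, any rational $p$ within $\delta/4$ of $x^*$ makes the search succeed.

**(b) ⇒ (a).** Let a noiseless run converge to $x^*$. The $\alpha$-weighted averages of $g_0,\dots,g_k$ tend to zero, and $\operatorname{dist}(g_k,\partial f(x^*))\to0$. Since $\partial f(x^*)$ is closed and convex, it contains zero.

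#### 4.3.2 Necessity of a Zero Test

The basic gadget is the minimum of a *bowl* and a *channel*:

$$\psi(u,v,t):=\min\{\,2|u|+|v|,\ \ 30|v|-u-t\,\}.$$

**Lemma 4.5.** *Let $t$ and $W$ be locally Lipschitz functions of $y$, with $t>0$ everywhere. Every Clarke subgradient of $(u,v,y)\mapsto\psi(u,v,t(y))+W(y)$ has norm at least $1$.*

*Proof.* Near a point with $v\ne0$, the $v$-component of every gradient has the sign of $v$ and modulus at least $1$. Near a point with $v=0$, the channel is strictly below the bowl, so the $u$-component is $-1$. Both properties survive limits and convex combinations. ∎

Fix a contraction $T$ and a term $q$, and write $a=a_T$. Compute a rational $G$ with $\|\nabla q\|\le G$ on $[-1,1]^n$, and define

$$\Psi(y)=\|y-T(y)\|^2,\qquad t(y)=\frac{\Psi(y)+q(y)^2}{5+4G^2}.$$

Let $\hat y_j=\frac12(|y_j+1|-|y_j-1|)$, so that $\hat y$ is the projection of $y$ onto the cube. The hard objective is

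$$f(u,v,y)=\max\big\{\psi(u,v,t(\hat y)),\ u-10-t(\hat y)\big\}+\Psi(\hat y)+\sum_j\big(|y_j+1|+|y_j-1|\big).\tag{4.1}$$

It is Lipschitz and coercive. It is computed by an $\mathcal L$-program whose switching variables are $y_j\pm1$, $u$, $v$, and the differences of the branches of the minimum and of the maximum.

Since $\psi\ge-|u|-t$, the maximum strictly selects $\psi$ when $|u|<5$. The last sum in (4.1) is constant on the cube. A *tie* is a point at which some switching variable vanishes.

**Lemma 4.6 (Trap).** *Suppose $q(a)=0$ and the schedule is admissible. For almost every starting point with $|u_0|<3\alpha_0$, $|v_0|<40\alpha_0$ and $\|y_0-a\|<\alpha_0$, the noiseless run on (4.1) meets no tie and satisfies*

$$|u_k|\le4.5\alpha_k,\qquad|v_k|\le40\alpha_k,\qquad\|y_k-a\|\le\alpha_k\qquad\text{for all }k.$$

*Proof.* For $y$ in the cube, put $e=y-a$ and $J=I-DT(y)$. We have $y-T(y)=\bar Je$, where $\bar J$ is the average of $I-DT$ on $[a,y]$. Both $J$ and $\bar J$ are within $\frac1{10}$ of $I$, and $\nabla\Psi=2J^\top\bar Je$. Together with $|q(y)|\le G\|e\|$, this gives

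$$\|\nabla\Psi(y)-2e\|\le0.42\|e\|,\qquad\|\nabla t(y)\|\le\tfrac12\|e\|,\qquad t(y)\le\tfrac14\|e\|^2.\tag{4.2}$$

Put $U_k=|u_k|/\alpha_k$ and $V_k=|v_k|/\alpha_k$. We show that, up to and including the first tie, $\|e_k\|\le\alpha_k$ and $(U_k,V_k)$ lies in

$$R=\big([0,3]\times[0,40]\big)\cup\big([0,4.5]\times[1,40]\big).$$

Suppose this holds at an iterate $k$ that is not a tie. Then $y_{k+1}=y_k-\alpha_k(\nabla\Psi-\theta\nabla t)(y_k)$ with $\theta\in\{0,1\}$. By (4.2),

$$\|e_{k+1}\|\le(1-2\alpha_k+0.92\alpha_k)\|e_k\|\le(1-\alpha_k)\alpha_k\le\alpha_{k+1}.$$

For the other coordinates, note that $\alpha_{k+1}/\alpha_k\in[0.99,1]$ and $t(y_k)\le\alpha_k$. There are two cases.

- *The bowl is active.* Then $U_{k+1}\le|U_k-2|/0.99\le3$ and $V_{k+1}\le|V_k-1|/0.99\le40$.
- *The channel is active.* Then $29V_k<3U_k+1\le14.5$. So $V_k<\frac12$, and hence $U_k\le3$. The step gives $U_{k+1}\le4/0.99\le4.5$ and $V_{k+1}\in[29.5,\,30/0.99]$.

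In both cases $(U_{k+1},V_{k+1})\in R$.

A first tie at time $k$ must therefore be $u_k=0$, $v_k=0$, or $29|v_k|=2|u_k|+u_k+t(y_k)$. Fix $y_0$ and the patterns at the earlier times. Then $y_k$ is determined, and $(u_k,v_k)$ is a fixed translate of $(u_0,v_0)$. So the tie confines $(u_0,v_0)$ to a null set. There are countably many finite sequences of patterns, and Fubini's theorem finishes the proof. ∎

**(a) ⇒ (e).** It suffices to semidecide $q(a)=0$. Build the program (4.1). Search over rational starting points, horizons $k'$, and finite lists of answers, until all of the following are verified:

1. None of $x_0,\dots,x_{k'}$ is a tie.
2. Given the listed answers, the rule makes requests only about indices up to $k'$, and the answers are valid.
3. The rule outputs an index $k\le k'$ with $|u_k|<1$.

These conditions are semidecidable. Indeed, until a tie occurs, the iterates, gradients and patterns are computable, and the remaining checks are strict inequalities.

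If $q(a)\ne0$, then $t>0$ on the cube. By Lemma 4.5, no point with $|u|<1$ is $(\frac12,\frac12)$-NAS. Every verified prefix extends to a run, so soundness prevents the search from succeeding.

If $q(a)=0$, choose a starting point as in Lemma 4.6 and outside the exceptional null set of the rule. Its run converges. So the rule stops after finitely many requests, at an index with $|u_k|<1$. As there are no ties, the finitely many iterates and gradients involved depend continuously on the starting point, and their patterns are locally constant. The same answers are thus valid for a nearby rational starting point, and the search succeeds. ∎

## 5 Efficient Stopping

The rule in Theorem 4.2(b) is an exhaustive search. We now use the run to avoid it.

### 5.1 The Window Test

A *window* is a block $x_n,\dots,x_k$ of a run, together with its $g_j$ and $\alpha_j$. Fix $\varepsilon,\delta>0$. We are given $L>0$ and $\beta\ge0$ such that, on $\mathbb B_\delta(x_n)$ and for every pattern $s$, the map $z^s$ is $L$-Lipschitz and the maps $Dz^s$ and $\nabla f^s$ are $\beta$-Lipschitz. Then $z$ is also $L$-Lipschitz on this ball. Affine programs have $\beta=0$, and we read $1/0$ as $\infty$. Put

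$$\bar\rho=\min\{\delta/2,\ \varepsilon/(4\beta)\}.$$

We need three more notions.

- The number $\operatorname{gap}(x)$ is the least nonzero $|z_i(x)|$, or $\infty$ if there is none.
- A *truncation at $x$* is obtained from $\operatorname{sgn}z(x)$ by zeroing the entries with $|z_i(x)|\le\theta$, for some $\theta\ge0$. There are at most $m+1$ truncations.
- Let $s=\operatorname{sgn}z(x)$. The *linear independence kink qualification* (LIKQ) [9] holds at $x$ if the vectors $\nabla z_i^s(x)$ with $s_i=0$ are independent. We write $\kappa(x)\le L$ for the least singular value of the matrix they form, with the value $L$ for an empty matrix.

**Algorithm 1 (Window test).**

**Step 1.** Compute the meet $s$ of the patterns $\operatorname{sgn}z(x_j)$ in the window, and

$$\bar g=\frac{\sum_j\alpha_jg_j}{\sum_j\alpha_j},\qquad r=\max_j\|x_j-x_n\|.$$

Reject if $\|\bar g\|>\varepsilon/2$ or $r>\bar\rho$.

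**Step 2A (affine kinks).** Accept if $\operatorname{dist}(x_n,K_s)\le\bar\rho$. Otherwise reject.

**Step 2B (other kinks).** For each truncation $s'\preceq s$ at $x_n$, let $h=(z_i^{s'})_{i:\,s_i'=0}$. If $Dh(x_n)$ has full row rank, let $\kappa$ be its least singular value and put $\eta=2\|h(x_n)\|/\kappa$. Accept if, for some $s'$,

$$\eta\le\bar\rho,\qquad\beta\eta\le\kappa/2,\qquad s_i'z_i^{s'}(x_n)>L\eta\ \text{ whenever }s_i'\ne0.$$

Otherwise reject.

In words, the test records which kinks were crossed and checks that they have a common point nearby.

**Theorem 5.1.** *Algorithm 1 has the following properties.*

**(a) Soundness.** *If it accepts, every iterate of the window is $(\varepsilon,\delta)$-NAS.*

**(b) Promptness.** *Suppose $\|\bar g\|\le\varepsilon/2$ and the window lies in $\mathbb B_\rho(x^*)$ for some point $x^*$. With affine kinks, the test accepts if*

$$\rho\le\bar\rho/2\quad\text{and}\quad\rho<\operatorname{gap}(x^*)/L.\tag{5.1}$$

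*With other kinks, it accepts if LIKQ holds at $x^*$ and*

$$\rho\le\frac{\kappa(x^*)}{16L}\min\Big\{\bar\rho,\ \frac{\kappa(x^*)}{\beta},\ \frac{\operatorname{gap}(x^*)}{L}\Big\}.\tag{5.2}$$

**(c) Cost.** *With affine kinks and rational input, it runs in polynomial time. Step 2B uses at most $m+1$ Jacobians and singular value computations, in real arithmetic.*

**(d) Termination.** *Suppose that the kinks are affine or that LIKQ holds everywhere. Consider a bounded run with $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\sum\alpha_k\xi_k$ convergent, and fix $L,\beta$ valid along it. Cut the run into consecutive windows, ending each when its steps first sum to at least $1$. Then some window is accepted.*

For a noiseless run, $\bar g=(x_n-x_{k+1})/\sum_j\alpha_j$. So $\|\bar g\|\le\varepsilon/2$ as soon as $x_n,\dots,x_{k+1}$ lie in $\mathbb B_\rho(x^*)$ and $\sum_j\alpha_j\ge4\rho/\varepsilon$.

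The next two statements delimit the role of LIKQ. The first is a standard genericity argument (cf. [25]).

**Proposition 5.2.** *Replace each $Z_i$ by $Z_i+b_i$. For almost every $b\in\mathbb R^m$, LIKQ holds at every point.*

**Proposition 5.3.** *Suppose a polynomial-time test for rational polynomial programs of degree at most four is sound, and accepts every window with $\bar g=0$ that lies in a ball $\mathbb B_\rho(x^*)$ with $x^*$ stationary and (5.1). Then $\mathsf P=\exists\mathbb R$.*

### 5.2 A Test without History

Recognizing all stationary points of a PA function is NP-hard, and recognizing its local minimizers is co-NP-hard [27]. A tractable test nevertheless lies between the two.

**Theorem 5.4.** *There is a deterministic polynomial-time algorithm with the following behavior. Given a rational affine program, $x\in\mathbb Q^d$ and a rational $\delta>0$, it either rejects or returns $y\in\mathbb B_\delta(x)$ with $0\in\partial f(y)$. It does not reject if some local minimizer $x^*$ satisfies $\|x-x^*\|\le\delta$ and $\|x-x^*\|<\operatorname{gap}(x^*)/(2L)$, where $L$ is a Lipschitz constant of $z$.*

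### 5.3 Proof of Theorem 5.1

**Lemma 5.5 (Transport).** *Let $x,y\in\mathbb B_\delta(x_n)$ with $\operatorname{sgn}z(y)\preceq\operatorname{sgn}z(x)$. If the kinks are affine or LIKQ holds at $y$, then $\partial f(x)\subseteq\partial f(y)+\beta\|x-y\|\mathbb B$.*

*Proof.* By Fact 2.2, it suffices to show $E(x)\subseteq E(y)$. Let $\sigma\in E(x)$. Then $y\in K_\sigma$ and $\operatorname{int}K_\sigma\ne\emptyset$. With affine kinks, $K_\sigma$ is convex, so $y\in\operatorname{cl}\operatorname{int}K_\sigma$.

Under LIKQ, let $s=\operatorname{sgn}z(y)$ and $I=\{i:s_i=0\}$. The smooth chain rule and induction on $i$ give

$$\nabla z_i^\sigma(y)-\nabla z_i^s(y)\in\operatorname{span}\{\nabla z_j^s(y):j\in I,\ j<i\}.$$

So the vectors $\nabla z_i^\sigma(y)$, $i\in I$, are independent. Choose $w$ with $\sigma_i\langle\nabla z_i^\sigma(y),w\rangle>0$ for all $i\in I$. By (2.1), $y+\tau w\in\operatorname{int}K_\sigma$ for small $\tau>0$. ∎

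**(a)** We first show that acceptance gives a point $y\in K_s\cap\mathbb B_{\bar\rho}(x_n)$ to which Lemma 5.5 applies. For Step 2A this is immediate.

For Step 2B, let $A^+$ be the pseudoinverse of $A=Dh(x_n)$. Consider $w\mapsto w-A^+h(x_n+w)$ on the ball of radius $\eta$ in the row space of $A$. This map has Lipschitz constant at most $\beta\eta/\kappa\le\frac12$, and it moves the origin by at most $\eta/2$. Its fixed point gives $y=x_n+w$ with $h(y)=0$. The last acceptance condition and (2.1) give $\operatorname{sgn}z(y)=s'\preceq s$. The least singular value of $Dh(y)$ is at least $\kappa-\beta\eta>0$, so LIKQ holds at $y$.

For each $j$ in the window, $\operatorname{sgn}z(y)\preceq s\preceq\operatorname{sgn}z(x_j)$ and $\|x_j-y\|\le2\bar\rho\le\delta$. Lemma 5.5 puts every $g_j$ in the convex set $\partial f(y)+\frac\varepsilon2\mathbb B$. So $\bar g$ lies in this set too, and $y$ is $\varepsilon$-stationary.

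**(b)** Let $s^*=\operatorname{sgn}z(x^*)$. In both cases $r\le2\rho\le\bar\rho$. The nonzero entries of $s^*$ persist throughout the window, so $s^*\preceq s$ and $x^*\in K_s$. This settles Step 2A.

Under (5.2), write $\kappa^*=\kappa(x^*)$. Since $L\rho<\operatorname{gap}(x^*)/2$, the pattern $s^*$ is a truncation at $x_n$. For $s'=s^*$ we have $\kappa\ge\kappa^*-\beta\rho\ge\kappa^*/2$ and $\|h(x_n)\|\le L\rho$. Hence

$$\eta\le\frac{4L\rho}{\kappa^*}\le\frac14\min\Big\{\bar\rho,\ \frac{\kappa^*}{\beta},\ \frac{\operatorname{gap}(x^*)}{L}\Big\}.$$

Also $s_i^*z_i^{s^*}(x_n)\ge\operatorname{gap}(x^*)-L\rho$ whenever $s_i^*\ne0$. All three acceptance conditions follow.

**(c)** The affine functions $z_i^s$ are obtained from a triangular rational linear system. Step 2A is then a convex quadratic program, which is solvable in polynomial time [17]. The claim about Step 2B is clear.

**(d)** Interpolate the run linearly, placing $x_k$ at time $\sum_{j<k}\alpha_j$. Under our assumptions, the shifts of this curve to times tending to infinity are relatively compact for locally uniform convergence. Every limit $w$ satisfies $\dot w\in-\partial f(w)$ almost everywhere [5, Theorem 3.1]; see also [2]. The set $\Omega$ of these limits is compact and invariant under forward shifts.

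Fix $w\in\Omega$. The function $f\circ w-f^\sigma\circ w$ vanishes on $\{\tau:w(\tau)\in K_\sigma\}$, so its derivative vanishes almost everywhere on that set. By Fact 2.2, $(f\circ w)'=-\|\dot w\|^2$ almost everywhere. As $w$ is bounded, $\int_0^\infty\|\dot w\|^2<\infty$. Thus a sequence of shifts of $w$ converges to a constant curve $x^*$, which belongs to $\Omega$.

Consequently, there are arbitrarily late windows whose iterates $x_n,\dots,x_{k+1}$ are arbitrarily close to $x^*$. Along them,

$$\bar g=\frac{x_n-x_{k+1}-\sum_j\alpha_j\xi_j}{\sum_j\alpha_j}\longrightarrow0.$$

Part (b) applies. ∎

### 5.4 Remaining Proofs

*Proof of Proposition 5.2.* For each pattern $s$, the Jacobian of $z^s$ with respect to $b$ is unit lower triangular. So $(x,b)\mapsto(z_i^s(x;b))_{i:\,s_i=0}$ is a submersion. By parametric transversality [11], for almost every $b$, zero is a regular value of this map as a function of $x$. There are finitely many patterns. ∎

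*Proof of Proposition 5.3.* Let $q_1,\dots,q_l$ be an instance of Fact 2.7. Add one slack variable to form a vector $y$, and put $Q(y)=\sum_iq_i^2+(\|y\|^2-1)^2$. The instance is solvable exactly when $Q$ has a zero, and all zeros have norm $1$.

Take $\varepsilon=\delta=\frac12$, $\beta=1$ and a rational $\rho\in(0,\frac1{16}]$. Put $t(y)=cQ(2y/\rho)$. Choose $c>0$ of polynomial bit size so that $t(0)\le\rho$ and $\nabla t$ is $1$-Lipschitz on $\mathbb B$. Let $f=\psi(u,v,t(y))$.

With $\alpha=\rho/4$, the bowl is strictly active at the two points $\pm(\alpha,\alpha/2,0)$, where the gradients are $\pm(2,1,0)$. These points form a periodic run with constant step $\alpha$, and thus a window with $\bar g=0$.

If $t(y^*)=0$, put $x^*=(0,0,y^*)$. The gradients $\pm(2,1,0)$ occur arbitrarily close to $x^*$, so it is stationary. All switching variables vanish there, so $\operatorname{gap}(x^*)=\infty$. The window lies in $\mathbb B_\rho(x^*)$, and the test must accept.

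If $t$ has no zero, Lemma 4.5 and soundness force the test to reject. ∎

*Proof of Theorem 5.4.* **Step 1: descent or stationarity.** Fix a rational point $y$. Given a rational direction $w$, consider the arc

$$\gamma(\tau)=y+\tau w+(\tau^2,\tau^3,\dots,\tau^{d+1}).$$

Define $s_i$ recursively as the sign of the lowest nonzero coefficient of the polynomial $z_i^s(\gamma(\tau))$. If the polynomial is zero, put $s_i=0$; the affine function $z_i^s$ then has zero gradient. So $(\gamma,d+2)$ is an arc certificate, and $g(w):=\nabla f^s\in\partial f(y)$ by Theorem 3.2. Since $\gamma(\tau)\in K_s$ for small $\tau\ge0$, we also have $\langle g(w),w\rangle=f'(y;w)$.

The vectors $g(w)$ form a finite set $\mathcal G$, and their bit sizes are polynomial in that of the program. Put

$$D=\{w:\langle g,w\rangle\le-1\text{ for all }g\in\mathcal G\}.$$

Given a separation oracle for a polyhedron whose inequalities have polynomial bit size, the ellipsoid method finds a point or reports emptiness in oracle-polynomial time [10, Section 6.4]. Run it on $D$, and treat a query $w$ as follows. If $\langle g(w),w\rangle<0$, abort with the descent direction $w$. Otherwise return the violated inequality given by $g(w)$.

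Every answer returned is a correct separation answer. If the method finds a point of $D$, that point is a descent direction. If it reports $D=\emptyset$, Gordan's theorem gives $0\in\operatorname{conv}\mathcal G\subseteq\partial f(y)$. In polynomial time, we thus either find a descent direction or establish stationarity.

**Step 2: rounding.** For each truncation $s$ at $x$ with $K_s\ne\emptyset$, let $y$ be the projection of $x$ onto $K_s$. If $\|y-x\|\le\delta$ and Step 1 establishes stationarity, return $y$. If this never happens, reject.

Let $x^*$ be as in the theorem. Then $s^*=\operatorname{sgn}z(x^*)$ is a truncation at $x$. The projection $y$ onto $K_{s^*}$ satisfies both $\|y-x\|\le\|x-x^*\|$ and $\|y-x^*\|\le\|x-x^*\|$. Hence $\operatorname{sgn}z(y)=s^*$.

For an affine program, the directional derivative at a point depends only on its pattern. So $f'(y;\cdot)=f'(x^*;\cdot)\ge0$, and Step 1 must establish stationarity. ∎

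## 6 Applications

**Shallow models.** With smooth losses and regularizers, the $\rho$-margin SVM, piecewise affine regression, and two-layer ReLU networks considered in [27, Section 6] all have affine kinks. Theorem 5.1 applies to them without general position of the data, transversality or compatibility. Its three statistics can be accumulated as the run proceeds, and each window costs one projection onto a polyhedron.

**Deep ReLU networks.** With rational data and squared loss, the training objective is a polynomial program. So it has a stopping rule at every depth. The window test is sound for such networks as they stand. It stops every run as in Theorem 5.1(d) after almost any shift of the preactivations, with one offset for each neuron and sample.

**Networks with softmax.** Let $\mathcal L$ consist of exp, the logistic function, and the softplus function $\mathrm{sp}(x)=\log(1+e^x)$. Since $\log(e^a+e^b)=a+\mathrm{sp}(b-a)$, softmax and cross-entropy are terms. So $\mathcal L$-programs include losses that combine attention with ReLU layers. By Corollary 4.3, Schanuel's conjecture gives a stopping rule for all of them. Conversely, a rule for all $\mathcal L$-programs would solve Tarski's problem.

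## 7 Closing Remarks

For analytic libraries, stopping the subgradient method is equivalent to recognizing zero. For affine kinks, the run supplies the information whose absence makes testing NP-hard, and a polynomial-time rule results.

Our lower bounds use noiseless runs and specially built programs. They are not proved for the training loss of a fixed architecture, and they do not address unbounded noise. Identifying architectures whose nonlinear, linearly dependent kinks still admit a prompt polynomial-time test remains open.
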